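# Self-Correcting Partial Label Learning with Augmented Classes under Margin and Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Partial Label Learning with Augmented Classes (PLLAC), training instances carry candidate label sets, and the test data contain classes that were absent from training. The existing theory bounds the estimation error of a risk minimizer for one test distribution, once the mixture proportion is supplied. It does not say whether an accurate classifier can be computed, or what happens when classes continue to appear.

We answer both questions for classes that are pairwise linearly separable with a margin and have priors bounded below. The supervision may consist of candidate sets or of membership in one of several unlabeled sets. We assume that its mean depends only on the class, through an *unknown* well-conditioned matrix.

Suppose that some classifier is right more often than wrong, by an inverse-polynomial amount, on each known class. We show how to correct it to arbitrary accuracy while discovering up to $r$ augmented classes. For fixed $r$, the running time is polynomial in all other parameters, including the number of classes. As a consequence, errors need not accumulate. All classes can be tracked for infinitely many rounds without further labels, provided that at most $r$ classes appear and at most $r$ vanish per round, and that each class moves by at most $1/2-\gamma$ in total variation per round. The cost of round $t$ grows only polylogarithmically in $t$. At drift $1/2$, no learner can track the classes.

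## 1 Introduction

Exact labels are expensive, and much of machine learning is therefore done with cheaper substitutes. In Partial Label Learning (PLL) [2], the substitute is a set of candidates. A pathologist who cannot decide between two tumor types, for example, records both.

A deployed classifier faces a second difficulty: it meets classes for which it has seen no training instance. Learning with Augmented Classes (LAC) [8–10] uses unlabeled test data to recognize them. Hu et al. [1] combined the two problems into PLLAC. They subtract the known-class distribution from the test distribution to obtain an unbiased risk estimator, bound its estimation error, and penalize the part of the empirical risk that becomes negative.

Their motivation is that classes keep appearing in deployment, and this raises two questions that an estimation error bound leaves open.

First, the subtraction needs coefficients: the class proportions and, for partial labels, the law of the candidate sets. With $K$ classes, on the order of $K^2$ of these may be unknown. They are easy to estimate from an accurate classifier, and an accurate classifier is easy to learn from them. The known general ways of breaking this circle use a posterior oracle or exponential search.

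Second, a classifier adapted without labels passes its mistakes to the next round of adaptation. The available error bounds for repeated adaptation grow with the number of rounds [18, 19].

We show that a crude classifier is enough to break the circle, and that its mistakes can be removed. Throughout, we assume that classes are pairwise linearly separable with a margin, have priors bounded below, and are observed through an unknown well-conditioned class-conditional mechanism. Our contributions are the following.

- (**Method**) We give a procedure that removes negative risk without knowing the coefficients of the unbiased risk estimator. It needs no mixture proportions and no model of the candidate sets.
- (**Theory**) From a classifier that is right more often than wrong on each known class, the procedure learns every class, including up to $r$ augmented ones, to any accuracy. It runs in polynomial time for fixed $r$ (Theorem 1). To our knowledge, this is the first guarantee polynomial in $K$ for an arbitrary unknown well-conditioned mechanism.
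- (**Tracking**) The procedure follows appearing, vanishing and drifting classes indefinitely, for any total-variation drift per round bounded below $1/2$ (Theorem 2). The constant $1/2$ is optimal, and the rank condition cannot simply be dropped (Theorem 3).

Section 2 reviews earlier work. Section 3 gives the method and the theorems, and Section 4 specializes them to PLLAC. The theorems are proved in the appendices.

## 2 Related Work

### 2.1 Partial Label Learning

Practical PLL methods such as RC [3] and PRODEN [4] alternate between fitting a model and reweighting the candidates. When the mechanism that corrupts the labels is known and invertible, one can correct the loss instead [5]. This makes linear classifiers with a margin learnable by stochastic gradient descent. Without invertibility, Diakonikolas et al. [7] prove superpolynomial statistical query lower bounds for linear classifiers under known label noise.

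For an unknown mechanism, Katz-Samuels, Blanchard and Scott [6] prove identifiability and consistency, both for partial labels and for demixing unlabeled sets. Theirs is the closest statistical result. Their estimators optimize over a VC class of sets and come with no polynomial running time.

### 2.2 Open-Set Recognition and Distribution Shift

Open-set recognition [13] rejects unfamiliar inputs using the training data alone. Garg et al. [14] add unlabeled data with shifted priors and one new class. They give conditions for identifiability and analyze the training of a linear classifier in a Gaussian model.

Roberts et al. [15] recover classes from several unlabeled sets, given anchor regions and an oracle for the posterior of the set index. Recent work [16, 17] also uses the fact that this posterior lies in a simplex whose vertices are the classes. We use the same geometry, and our task is to compute the posterior.

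In gradual domain adaptation, the error bound is exponential in the number of rounds in [18] and linear in [19]. Those papers use one unlabeled set per round and Wasserstein drift, so their assumptions differ from ours. Weak classifiers can also be improved from unlabeled data by co-training with two sufficient, conditionally independent views [20], or under an expansion condition [21]. We assume neither.

### 2.3 Learning with Augmented Classes

Da et al. [8] introduced unlabeled data into LAC. Zhang et al. [9] proposed the class shift condition
$$P_{\rm te}=\theta P_{\rm kc}+(1-\theta)P_{\rm ac},$$
where $P_{\rm kc}$ and $P_{\rm ac}$ are the distributions of the known and augmented classes. They derived an unbiased risk estimator from it, which was extended to general losses in [10] and to partial labels in [1]. These methods estimate $\theta$ separately [11]. The last two penalize negative empirical risk, in the spirit of Kiryo et al. [12].

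Our outer loop, which repairs a predictor whenever it fails a test, comes from multicalibration [22]. Tests that depend polynomially on the prediction appear in [23], and tests built from the predictor itself appear in [24]. Full calibration costs exponentially much in the number of classes; see [25]. Our contribution is a polynomial-size family of tests that forces the predictor to be accurate.

## 3 The Proposed Method

We first formulate the problem, then describe the algorithm and state its guarantees.

### 3.1 Problem Formulation

Let $x$ lie in the unit ball of $\mathbb R^d$, and let $y\in[K]=\{1,\dots,K\}$ be its hidden class. Class $l$ has distribution $P_l$ and prior $\omega_l$, and $\mu$ is the law of $x$.

The learner draws independent pairs $(x,z)$, where the *tag* $z$ lies in the unit ball of $\mathbb R^M$. For partial labels, $z$ is the scaled indicator vector of the candidate set. For a collection of unlabeled sets, $z$ indicates which set contained $x$. We make two assumptions.

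**(A1) Full-rank supervision.** We have $\mathbb E[z\mid x,y]=v_y$ for unknown vectors $v_1,\dots,v_K$. The matrix $V=[v_1,\dots,v_K]$ satisfies $\|Va\|\ge\sigma\|a\|$ for all $a$. Every prior satisfies $\omega_l\ge\alpha$.

**(A2) Pairwise margin.** For all $l\ne m$ there is a unit vector $w_{lm}$ such that, almost surely, $\langle w_{lm},x\rangle\ge\rho$ under $P_l$ and $\langle w_{lm},x\rangle\le-\rho$ under $P_m$.

The distributions $P_l$ are otherwise arbitrary, and $V$ need not be close to any known matrix. Classes $1,\dots,k$ are known and the rest are augmented. The learner knows that $K\le n:=k+r$, but does not know $K$.

**Definition 1.** A classifier $h$ with values in $\{0,1,\dots,k\}$, where $0$ means abstention, is *$\gamma$-reliable* if
$$P_l(h=l)-P_l\big(h\notin\{0,l\}\big)\ge\gamma\qquad\text{for every }l\le k .$$

Accuracy $(1+\gamma)/2$ on each known class is sufficient. A reliable classifier may abstain on most inputs, and it may behave arbitrarily on the augmented classes.

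Let $B\ge100$ be a known integer that bounds $d,M,n,1/\rho,1/\sigma,1/\alpha$ and $1/\gamma$. Table 1 lists the parameters used for target error $\varepsilon\in(0,1)$. We have not optimized the exponents.

**Table 1. Notations**

| Symbol | Value | Role |
|---|---|---|
| $L$ | $B^5$ | bound on the coefficients of the unbiased estimator |
| $\beta$ | $B^{-11}$ | dominance margin |
| $\eta$ | $\varepsilon B^{-41}$ | resolution |
| $N$ | $(B^{35}/\eta)^{r+1}$ | bound on the number of grid cells |
| $\zeta$ | $\eta^2B^{-16}/N$ | accuracy implied by a passed test |
| $\tau$ | $\zeta/(2L^2)$ | test tolerance |

### 3.2 Removing Negative Risk without the Coefficients

We learn a predictor $F(x)$ of the tag, with values in the unit ball. If $F(x)\approx v_y$, then clustering its values recovers the classes.

By (A1), there are vectors $\lambda_l$ with $\langle\lambda_l,v_y\rangle=\mathbf 1[y=l]$. Weighting a loss by $\langle\lambda_l,z\rangle$ gives an unbiased estimator of the risk on class $l$. The weight implied by our predictor is
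$$p_l(x)=\langle\lambda_l,F(x)\rangle .$$
Wherever $p_l<0$, the predictor assigns negative risk to a nonnegative loss. Lemma 7 shows that this is the only obstacle: if all $p_l$ are nearly nonnegative and $F$ passes one moment test, then $F(x)\approx v_y$. The difficulty is that the $\lambda_l$ are unknown.

A *test* is a function $g(x)\in[-1,1]$. Put
$$\phi(x)=\tfrac12\,(1,F(x))\otimes(1,x),\qquad \mathcal R(g)=\mathbb E\big[g(x)\,(z-F(x))\,\phi(x)^{\top}\big].$$
Note that $\|\phi\|\le1$. We say that $F$ *passes* $g$ if $\|\mathcal R(g)\|_F\le\tau$.

Testing every small level set of $F$ would expose all negative weights, but it takes exponentially many tests in $K$. Algorithm 1 uses $h$ to find coordinates in which each unknown $p_l$ essentially depends on only $r+1$ variables.

**Algorithm 1. Proposing tests for $F$**

1. *Project.* Propose the test $g\equiv1$. Draw an $n\times M$ standard Gaussian matrix $\Gamma$. Put $R=\Gamma/\|\Gamma\|_F$ and $f=RF$.

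2. *Find dominant regions.* Start with $\Lambda=0\in\mathbb R^{k\times n}$, write $q=\Lambda f$, and repeat the following.
   - For $i,j\le k$, propose $g_{ii}=\mathbf 1[h=i]$ and, when $j\ne i$, $g_{ij}=-\mathbf 1[h=i]\,\mathrm{sign}(q_j)$.
   - Let $W_i$ be the matrix with rows $\mathbb E[g_{ij}f]$, $j\le k$. Compute an empirical average $\widehat W_i$ that is within $\tau$ of $W_i$ in Frobenius norm.
   - If $\langle\widehat W_i,\Lambda\rangle<1$ for some $i$, add one such $\widehat W_i$ to $\Lambda$. Otherwise leave the loop.

   Abort if more than $8B^{17}$ additions are required. On leaving the loop, divide $\Lambda$ by $B^{10}$, put $q=\Lambda f$ again, and define
$$D_j=\Big\{x:\ q_j(x)-\sum_{i\ne j}|q_i(x)|\ge\beta\Big\},\qquad j\le k .$$

3. *Choose coordinates.* For each $j$, draw fresh instances until one, $x_j$, lies in $D_j$. Abort after $\lceil\beta^{-1}\ln(10k)\rceil$ unsuccessful draws. Write
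$$f(x)=\sum_{j\le k}u_j(x)f(x_j)+e(x),\qquad e(x)\in\ker\Lambda. \tag{1}$$
By Lemma 5, this decomposition exists and is unique, and $\ker\Lambda$ can be identified isometrically with $\mathbb R^r$. Put $u_0\equiv0$.

4. *Propose cells.* For each $i\in\{0,\dots,k\}$, propose the indicators of the following sets:
   - the sets $D_{ji}=\{x\in D_j:\ |u_i(x)|\le\eta,\ \|e(x)\|\le\eta\}$, for $j\in[k]\setminus\{i\}$;
   - the cells of the partition $\mathcal P_i$ obtained by locating $(u_i(x),e(x))\in[-2/\beta,2/\beta]^{r+1}$ in a grid of side $\eta/B$.

Each $\mathcal P_i$ has at most $N$ cells. An aborted run returns the tests proposed so far. If $k=0$, we skip steps 2 and 3 and put $e=f$ and $u_0\equiv0$.

**Algorithm 2. Self-correction**

1. Set $F\equiv0$.
2. Run Algorithm 1 independently $\lceil 2\ln(21/(\tau^2\delta))\rceil$ times. For each proposed test $g$, use fresh data to compute $\widehat{\mathcal R}$ within $\tau/4$ of $\mathcal R(g)$.
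3. If some test has $\|\widehat{\mathcal R}\|_F>3\tau/4$, replace $F$ by the projection of $F+g\widehat{\mathcal R}\phi$ onto the unit ball, and return to step 2.
4. Cluster the values of $F$ and fit one linear separator to each pair of clusters, as described at the end of Appendix A.

### 3.3 Theoretical Analysis

We charge unit cost for an arithmetic operation, a random draw and an evaluation of $h$.

**Theorem 1.** *Assume (A1), (A2) and $K\le k+r$, and let $h$ be $\gamma$-reliable. For any $\varepsilon,\delta\in(0,1)$, Algorithm 2 uses time and samples*
$$(B/\varepsilon)^{O(r+1)}\,\mathrm{polylog}(1/\delta).$$
*With probability at least $1-\delta$, it returns $K$ and a one-versus-one linear classifier $\hat h$ such that, after a renaming of its outputs,*
$$P_l(\hat h\ne l)\le\varepsilon\qquad\text{for every }l\in[K].$$

The proof is in Appendix A. The exponent depends only on the number of classes about which $h$ knows nothing. The quality of $h$ affects the running time but places no limit on the final accuracy.

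### 3.4 Classes That Keep Emerging and Drifting

Consider an arbitrary fixed sequence of rounds $t=0,1,2,\dots$. Round $t$ has a set $\mathcal Y_t$ of active classes with distributions $P_{t,l}$. It satisfies (A1) and (A2) with the same $B$ in every round, where now $B\ge|\mathcal Y_t|+r$. The priors and the matrix $V$ may change arbitrarily between rounds. The learner can sample only from the current round.

For example, each round may provide unlabeled data from several hospitals whose case mixes form a well-conditioned matrix. This requires at least as many hospitals as active classes.

**Theorem 2.** *Suppose that the learner is given a $\gamma$-reliable classifier for all classes of round $0$. Suppose that, between consecutive rounds, at most $r$ classes appear, at most $r$ vanish, and every surviving class satisfies*
$$\mathrm{TV}(P_{t-1,l},P_{t,l})\le\tfrac12-\gamma .$$
*Then there is a learner that spends $(B/\varepsilon)^{O(r+1)}\,\mathrm{polylog}((t+2)/\delta)$ time, samples and memory in round $t$ and outputs a classifier $h_t$ with the following guarantee. With probability at least $1-\delta$,*
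$$P_{t,l}\big(h_t\ne\nu_t(l)\big)\le\varepsilon\qquad\text{for all }t\ge0\text{ and all }l\in\mathcal Y_t .$$
*Here $\nu_t$ gives distinct names to the active classes, $\nu_0$ is the given labeling, and $\nu_t=\nu_{t-1}$ on surviving classes.*

Each class therefore keeps one name throughout its life, even if it eventually occupies the region where another class began.

**Theorem 3.** *Consider two classes that never vanish, with $r=0$ and a perfect classifier for round $0$. In each of the following cases, every learner fails the guarantee of Theorem 2 with probability at least $1/2$ on some sequence, for every $\varepsilon<1/2$ and with unlimited samples and time.*

*(a) Assumptions (A1) and (A2) hold, and the drift may equal $1/2$.*

*(b) The drift is at most an arbitrary $\Delta>0$, (A2) holds with a margin depending only on $\Delta$, and each round supplies a single unlabeled set, so that $V$ has rank one.*

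Theorems 2 and 3 are proved in Appendices B and C.

## 4 Application to PLLAC

### 4.1 Unknown Candidate Mechanism and Mixture Proportions

Suppose that the training data come from the $k$ known classes, and that the candidate set $S$ satisfies $\Pr(j\in S\mid x,y=l)=C_{jl}$ for an unknown matrix $C$. Candidates may be correlated with one another, and $S$ may even omit the true label.

There are $m$ unlabeled test sets. Each is an unknown mixture of the same known classes and at most $r$ augmented classes. Let $\Pi_{\rm ac}$ be the $m\times(K-k)$ matrix of proportions of the augmented classes. With one test set and one augmented class, $\Pi_{\rm ac}$ is the number $1-\theta$.

**Corollary 1.** *Assume (A2). Suppose that $C$ and $\Pi_{\rm ac}$ have full column rank, and that their smallest singular values and all training priors are at least $a$. Given a $\gamma$-reliable classifier, in time*
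$$\Big(\frac{2dm(k+r)}{a\rho\gamma\varepsilon}\Big)^{O(r+1)}\mathrm{polylog}(1/\delta)$$
*one can, with probability at least $1-\delta$, classify every known and augmented class with error at most $\varepsilon$ and estimate every test proportion within $2\varepsilon$. The known classes keep their labels. Under the uniform generation process used in [1], no initial classifier is needed.*

*Proof.* We may assume $\gamma\le1/2$. Apply Theorem 2 with two rounds and zero drift.

Round $0$ consists of the training data, with tag $\mathbf 1_S/\sqrt k$, so that $V=C/\sqrt k$. In round $1$, with probability $1/2$ draw a training instance with tag $(\mathbf 1_S/\sqrt k,0)$. Otherwise, draw from a uniformly chosen test set and record that set's indicator in $m$ further coordinates.

All priors are then at least $a/(2m)$. The matrix $V$ is block triangular. Its diagonal blocks have smallest singular values at least $a^2/(2\sqrt k)$ and $a/(2m)$, and its off-diagonal block has norm at most $\sqrt k$. Back-substitution shows that $1/\sigma$ is polynomial in $k$, $m$ and $1/a$. The proportions are estimated by the frequencies of the predicted classes.

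Under uniform generation, each wrong label is a candidate with a known probability $b<1/2$. The variable $(\mathbf 1[l\in S]-b)/(1-b)$ then has conditional mean $\mathbf 1[y=l]$. This gives bounded unbiased subgradients of the pairwise hinge risks at margin $\rho$, whose minima are zero. Stochastic gradient descent on these risks supplies the initial classifier. ∎

### 4.2 Instance-Dependent Candidate Sets

If the unlabeled sets satisfy (A1) by themselves, the training data enter Theorem 1 only through $h$. The candidate sets may then be instance-dependent or noisy, and the training features may follow a different distribution. The output of any PLL method that is $\gamma$-reliable on the test distributions of the known classes can be corrected. In this generality the classes are recovered up to renaming, because $h$ may give the same label to a known class and an augmented one.

## 5 Conclusion

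Under margin and rank conditions, a classifier that is right more often than wrong on each known class can be corrected in polynomial time, with unknown mixing coefficients and a bounded number of augmented classes. This permits tracking without labels over an unbounded horizon, and the threshold on the drift per round is exactly $1/2$.

The result has limits. The polynomial is large, and we report no experiments. Overlapping classes are not covered. We also do not know whether the exponential dependence on $r$ can be removed, which would make the initial classifier unnecessary for recovering the classes.

## A Proof for Theorem 1

Until the final paragraphs, assume that every empirical estimate has its stated accuracy. The first lemma is the usual potential argument of [22].

**Lemma 1.** *Algorithm 2 updates $F$ at most $6/\tau^2$ times.*

*Proof.* By (A1), we may replace $z$ by $v_y$ in $\mathcal R(g)$. The potential $\mathbb E\|v_y-F\|^2$ starts at most at $1$, and projection onto the unit ball does not increase it. An update therefore lowers it by at least
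$$2\langle\mathcal R(g),\widehat{\mathcal R}\rangle-\|\widehat{\mathcal R}\|_F^2\ \ge\ \|\widehat{\mathcal R}\|_F\big(\|\widehat{\mathcal R}\|_F-\tau/2\big)\ \ge\ 3\tau^2/16 .\qquad∎$$

Now fix $F$ and consider one run of Algorithm 1.

**Lemma 2.** *With probability at least $9/10$, $\|RVa\|\ge\|a\|/L$ for all $a$.*

*Proof.* Let the columns of $O$ be an orthonormal basis of the range of $V$. Then $\Gamma O$ is an $n\times K$ standard Gaussian matrix with $n\ge K$. The distance of each column from the span of the others is at least the absolute value of a standard normal variable.

With probability at least $19/20$, all these distances exceed $1/(20K)$. In that case the smallest singular value of $\Gamma O$ is at least $1/(20K^{3/2})$. By Markov's inequality, $\|\Gamma\|_F^2\le20nM$ with probability at least $19/20$. Finally, $\sigma/(20K^{3/2}\sqrt{20nM})\ge B^{-5}$. ∎

Assume this event. Extend $Rv_1,\dots,Rv_K$ by an orthonormal basis of their orthogonal complement. This gives an $n\times n$ matrix $\widetilde V$, whose columns $\tilde v_l$ have norm at most $1$ and whose inverse has rows $\tilde\lambda_l$ of norm at most $L$. For $l\in[n]$, put
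$$\lambda_l=R^\top\tilde\lambda_l,\qquad p_l=\langle\tilde\lambda_l,f\rangle=\langle\lambda_l,F\rangle,\qquad G_l=\mathbf 1[y=l].$$
Then $\|\lambda_l\|\le L$, $|p_l|\le L$, $f=\sum_lp_l\tilde v_l$, and $G_l-p_l=\langle\lambda_l,v_y-F\rangle$. For $l>K$ we have $G_l\equiv0$.

If $F$ passes $g$, then for all $l,m\in[n]$ and all unit vectors $w$,
$$\big|\mathbb E[g\,(G_l-p_l)\,\chi]\big|\le2L^2\tau=\zeta\qquad\text{for }\chi\in\{1,\ p_m,\ p_m\langle w,x\rangle\}. \tag{2}$$

Let $l\ne m$ lie in $[K]$, and put $s=\langle w_{lm},x\rangle$. By (2), both $\mathbb E[gG_lp_ms]$ and $\mathbb E[gG_mp_ls]$ are within $\zeta$ of $\mathbb E[gp_lp_ms]$. Since $s$ is positive on class $l$ and negative on class $m$, subtracting gives
$$\mathbb E\big[g\,(G_lp_m+G_mp_l)\,|s|\big]\le2\zeta. \tag{3}$$

Call a function *$c$-definite* on a set $D$ if it is at least $c$ throughout $D$, or at most $-c$ throughout $D$.

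**Lemma 3.** *If $F$ passes $\mathbf 1_D$ and $\mu(D)\ge B^{-14}/N$, then at most one of $p_1,\dots,p_n$ is $\eta$-definite on $D$.*

*Proof.* Suppose that two are. If one of them is negative on $D$ or has index above $K$, then (2) with $\chi=1$ gives $\eta\mu(D)\le\zeta$.

Otherwise $p_l,p_m\ge\eta$ on $D$ for distinct $l,m\le K$. Then (3) and (2) give
$$2\zeta\ \ge\ \eta\rho\,\mathbb E[\mathbf 1_DG_l]\ \ge\ \eta\rho\,\big(\eta\mu(D)-\zeta\big).$$
In both cases $\mu(D)\le3\zeta/(\rho\eta^2)\le3B^{-15}/N$, a contradiction. ∎

Each addition in step 2 of Algorithm 1 raises $\|\Lambda\|_F^2$ by at most $2+k\le2B$. Hence $\|\Lambda\|_F\le4B^9$ before rescaling. After rescaling,
$$\|\Lambda v\|_1\le1\qquad\text{whenever }\|v\|\le1. \tag{4}$$

**Lemma 4.** *If $F$ passes the tests proposed in step 2, then that step does not abort, and $\mu(D_j)\ge\beta$ for all $j$.*

*Proof.* Put $H_{lj}=P_l(h=j)$ for $l,j\le k$. Let $\bar H$ be $H$ with its off-diagonal entries negated. Reliability says that $\bar H\mathbf 1\ge\gamma\mathbf 1$.

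We can write $\bar H=\mathrm{diag}(H)(I-H')$, where $H'$ is nonnegative with row sums below $1$. The Neumann series shows that $\bar H^{-1}$ is nonnegative. Let $c^\top=\mathbf 1^\top\bar H^{-1}$. Then $c\ge0$, and
$$c_iH_{ii}-\sum_{j\ne i}c_jH_{ji}=1\quad\text{for each }i,\qquad \gamma\sum_jc_j\le c^\top\bar H\mathbf 1=k .$$

Let $\Lambda^*$ have rows $(c_j/\omega_j)\tilde\lambda_j$ for $j\le k$. Since $\sum_jc_j/\omega_j\le B^3$, we have $\|\Lambda^*\|_F\le B^8$. By (2),
$$\langle W_i,\Lambda^*\rangle=\sum_j\frac{c_j}{\omega_j}\,\mathbb E[g_{ij}p_j]\ \ge\ c_iH_{ii}-\sum_{j\ne i}c_jH_{ji}-B^3\zeta\ =\ 1-B^3\zeta .$$
The augmented classes do not enter this estimate. It follows that $\langle\widehat W_i,\Lambda^*\rangle\ge1-B^3\zeta-B^8\tau\ge1/2$.

The perceptron argument now applies. After $T$ additions,
$$T/2\le\langle\Lambda,\Lambda^*\rangle\le B^8\sqrt{2BT},$$
so $T\le8B^{17}$ and the step does not abort.

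On leaving the loop, $\langle W_i,\Lambda\rangle\ge1-4B^9\tau\ge1/2$ for every $i$. After rescaling, this reads
$$\mathbb E\Big[\mathbf 1[h=i]\Big(q_i-\sum_{j\ne i}|q_j|\Big)\Big]\ \ge\ \tfrac12B^{-10}\ \ge\ 2\beta .$$
The integrand is at most $1$ by (4), and it is at most $\beta$ outside $D_i$. Hence $\mu(D_i)\ge\beta$. ∎

**Lemma 5.** *For any choice of points $x_j\in D_j$, the decomposition (1) exists and is unique, $\dim\ker\Lambda=r$, and the following hold.*

*(i) For all $x$, $\|u(x)\|_1\le1/\beta$ and $\|e(x)\|\le2/\beta$.*

*(ii) For every $b\in\mathbb R^k$, the function $\langle b,u\rangle$ is $\beta\|b\|_\infty$-definite on some $D_j$.*

*(iii) Suppose that $\mu(D_j)\ge\beta$ for all $j$, and that the $x_j$ are independent with laws $\mu(\cdot\mid D_j)$. Then, with probability at least $4/5$, every $D_{ji}$ has mass at least $B^{-14}/N$.*

*Proof.* Let $a\in\mathbb R^k$, and choose $j$ with $|a_j|=\|a\|_\infty$. By the definition of $D_j$,
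$$\langle a,q\rangle\ \text{ is }\ \beta\|a\|_\infty\text{-definite on }D_j. \tag{5}$$
Put $b_i=\langle a,q(x_i)\rangle$ for $i\le k$. By (4) and (5),
$$\beta\|a\|_\infty\le\|b\|_\infty\le\|a\|_\infty .$$
So the vectors $q(x_i)=\Lambda f(x_i)$ form a basis of $\mathbb R^k$. This proves the claims about (1) and $\ker\Lambda$.

The map $a\mapsto b$ is a bijection, and $\langle b,u\rangle=\langle a,q\rangle$. Thus (5) gives (ii). Also $|\langle b,u\rangle|\le\|a\|_\infty\le\|b\|_\infty/\beta$, which bounds $\|u\|_1$. Since $\|e\|\le1+\|u\|_1$, part (i) follows.

For (iii), fix a pair $(j,i)$ and condition on all $x_m$ with $m\ne j$. Choose a reference point $x^\circ\in D_j$. Let $u^\circ,e^\circ$ be the coordinates in (1) when $x^\circ$ takes the place of $x_j$.

By (ii), $u^\circ_j$ is $\beta$-definite on one of the regions. It vanishes at $x_m\in D_m$ for $m\ne j$, and it equals $1$ at $x^\circ$. Hence $\beta\le u_j^\circ\le1/\beta$ on $D_j$. For $x\in D_j$, define
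$$\psi(x)=\frac{(u_i^\circ(x),\,e^\circ(x))}{u_j^\circ(x)}\ \in\ [-2/\beta^2,\,2/\beta^2]^{r+1}.$$
This map does not depend on $x_j$.

In the reference coordinates, the vector $f(x)-\frac{u_j^\circ(x)}{u_j^\circ(x_j)}f(x_j)$ has no component along $f(x^\circ)$. Uniqueness in (1) therefore gives
$$(u_i(x),\,e(x))=u_j^\circ(x)\,\big(\psi(x)-\psi(x_j)\big)\qquad\text{for }x\in D_j .$$

Divide the range of $\psi$ into at most $N$ cubes of side $\beta\eta/B$. Each has diameter at most $\beta\eta$. By the last identity, $D_{ji}$ contains every $x\in D_j$ for which $\psi(x)$ lies in the same cube as $\psi(x_j)$.

The probability that $\psi(x_j)$ falls in a cube of conditional mass below $1/(5k^2N)$ is at most $1/(5k^2)$. Outside this event,
$$\mu(D_{ji})\ge\frac{\beta}{5k^2N}\ge\frac{B^{-14}}{N}.$$
A union bound over the $k^2$ pairs completes the proof. ∎

Call a run of Algorithm 1 *lucky* if both of the following hold:

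- the event of Lemma 2 occurs;
- if step 3 is reached with all $\mu(D_j)\ge\beta$, then it finds its points and the conclusion of Lemma 5(iii) holds.

When all $\mu(D_j)\ge\beta$, the search for points fails with probability at most $1/10$. So, conditionally on the past, each run is lucky with probability at least $3/5$.

**Lemma 6.** *If $F$ passes all tests of a lucky run, then $\mathbb E[p_l^-]\le\xi:=B^{29}\eta$ for all $l\in[n]$, where $p_l^-=\max(-p_l,0)$.*

*Proof.* By Lemma 4, the run reaches step 4, and Lemma 3 applies to every $D_{ji}$. Put $A_{lj}=p_l(x_j)$, and let $A_l\in\mathbb R^k$ be the $l$-th row of this matrix. By (1),
$$p_l=\langle A_l,u\rangle+\langle\tilde\lambda_l,e\rangle. \tag{6}$$
Let $\kappa=B^{17}\eta$, so that $\beta\kappa\ge(2L+1)\eta$ and $n\kappa<\beta$. Call an index $l$ *large* if $\|A_l\|_\infty\ge\kappa$.

*Step 1: each region belongs to exactly one large index.* Let $l$ be large. By Lemma 5(ii) and (6), $p_l$ is $\eta$-definite on $D_{j0}$ for some $j$. Choose one such $j$ and call it $o(l)$. By Lemma 3, the map $o$ is injective.

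Suppose that there are fewer than $k$ large indices. Then some $a$ with $\|a\|_\infty=1$ is orthogonal to $\Lambda\tilde v_l$ for every large $l$. By (4), for every $j$,
$$|\langle a,q(x_j)\rangle|=\Big|\sum_lA_{lj}\langle a,\Lambda\tilde v_l\rangle\Big|\le n\kappa<\beta .$$
This contradicts (5). Hence $o$ is a bijection from the large indices onto $[k]$.

*Step 2: each row has at most one significant entry.* Let $l$ be large, put $i=o(l)$, and let $b$ be $A_l$ with entry $i$ set to zero.

Suppose that $\|b\|_\infty\ge\kappa$. By Lemma 5(ii), $\langle b,u\rangle$ is $\beta\kappa$-definite on some $D_j$. We have $j\ne i$, because $\langle b,u(x_i)\rangle=0$. On $D_{ji}$, equation (6) gives $|p_l-\langle b,u\rangle|\le2L\eta$, so $p_l$ is $\eta$-definite there. But $p_{o^{-1}(j)}$ is also $\eta$-definite on $D_{ji}\subseteq D_{j0}$, and $o^{-1}(j)\ne l$. This contradicts Lemma 3, so $\|b\|_\infty<\kappa$.

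If $l$ is not large, take $i=0$, $A_{l0}=0$ and $b=A_l$. This also covers the case $k=0$. For every $l$, Lemma 5(i) now gives
$$\big|p_l-A_{li}u_i-\langle\tilde\lambda_l,e\rangle\big|\le\kappa/\beta=B^{28}\eta\qquad\text{everywhere.}$$

*Step 3: the negative part is small.* On each cell $D$ of $\mathcal P_i$, the function $p_l$ varies by at most $2L\eta+2B^{28}\eta\le3B^{28}\eta$. By (2), $\mathbb E[\mathbf 1_Dp_l]\ge-\zeta$. Hence
$$\mathbb E[\mathbf 1_Dp_l^-]\le\zeta+3B^{28}\eta\,\mu(D).$$
Summing over at most $N$ cells and using $N\zeta\le\eta$ proves the lemma. ∎

**Lemma 7.** *If $F$ passes the test $g\equiv1$ and $\mathbb E[p_l^-]\le\xi$ for all $l\le K$, then $\mathbb E\|v_y-F\|^2\le B^{34}\eta$.*

*Proof.* Let $l\ne m$ lie in $[K]$. On these two classes, $\rho\le|s|\le1$. Thus (3) gives $\rho\,\mathbb E[G_l\max(p_m,0)]\le2\zeta+2\xi$. Since $\zeta\le\xi$, it follows that $\mathbb E[G_l|p_m|]\le5B\xi$.

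Because $G_m\in\{0,1\}$, we have the identity
$$(G_m-p_m)^2=(G_m-p_m)(1-p_m)+(1-G_m)p_m .$$
Using (2) and $1-G_m=\sum_{l\ne m}G_l$, we obtain
$$\mathbb E(G_m-p_m)^2\le2\zeta+5B^2\xi\le6B^2\xi .$$

Now write
$$v_y-F=\sum_{l\le K}(G_l-p_l)v_l+ZF,\qquad Z=\sum_{l\le K}v_l\lambda_l^\top-I .$$
We have $\|Z\|_F\le2B^6$. Passing $g\equiv1$ gives $\|\mathbb E[(v_y-F)F^\top]\|_F\le2\tau$, and so $|\mathbb E\langle v_y-F,ZF\rangle|\le\zeta$.

Take the inner product of the decomposition with $v_y-F$, and apply $\langle a,b\rangle\le(\|a\|^2+\|b\|^2)/2$ to the first term. This yields
$$\mathbb E\|v_y-F\|^2\le K\sum_{l\le K}\mathbb E(G_l-p_l)^2+2\zeta\le7B^4\xi\le B^{34}\eta .\qquad∎$$

**Cost and probability.** Stop Algorithm 2 if it exceeds the bound of Lemma 1. It then executes step 2 at most $7/\tau^2$ times. With probability at least $1-\delta/3$, each execution contains a lucky run.

Each run proposes at most $\mathrm{poly}(B)\,N$ tests. By Hoeffding's inequality, $\mathrm{poly}(B/\tau)\log(2/\delta)$ fresh samples per estimate make all estimates accurate with probability at least $1-\delta/3$.

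A test is an explicit function of $h(x)$ and the current value $F(x)$. So $F$ can be evaluated by replaying its updates in order. Since $1/\tau=(B/\varepsilon)^{O(r+1)}$, the cost is as claimed. On the two events above, the final $F$ passes all tests of a lucky run, and Lemmas 6 and 7 apply.

**Clustering.** Call $x$ an *inlier* if $\|F(x)-v_y\|\le\sigma/10$. By Lemma 7 and Markov's inequality, the other points have mass at most
$$\varepsilon_0:=B^{37}\eta=\varepsilon B^{-4}.$$
Draw $O(B^2\log(B/\delta))$ instances. With probability at least $1-\delta/6$, the inliers of each class form at least an $\alpha/2$ fraction of this sample, and the non-inliers form less than an $\alpha/2$ fraction.

Call a sampled value of $F$ a *core value* if at least an $\alpha/2$ fraction of the sampled values lie within $\sigma/5$ of it. Every sampled inlier gives a core value, and every core value lies within $0.3\sigma$ of some $v_l$. By (A1), $\|v_l-v_m\|\ge\sqrt2\sigma$ for $l\ne m$.

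A maximal $0.7\sigma$-separated set of core values therefore contains exactly one center for each class. This determines $K$. Assigning $x$ to the center nearest to $F(x)$ classifies every inlier correctly.

**Linear separators.** For events $E,E'$ of positive mass,
$$\mathrm{TV}\big(\mu(\cdot\mid E),\,\mu(\cdot\mid E')\big)\le\mu(E\triangle E')/\mu(E). \tag{7}$$
By (A2), $y$ is a function of $x$. So the law $\widetilde P_l$ of cluster $l$ is within $B\varepsilon_0$ of $P_l$. For each pair $l<m$, minimize over $\|w\|\le1$ the convex function
$$\mathbb E_{\widetilde P_l}\big(1-\langle w,x\rangle/\rho\big)_+ +\ \mathbb E_{\widetilde P_m}\big(1+\langle w,x\rangle/\rho\big)_+ .$$
Its value at $w_{lm}$ is at most $4B^2\varepsilon_0$.

We use the following standard fact [26]. Given unbiased subgradients of norm at most $U$, projected stochastic gradient descent minimizes a convex function on the unit ball to within $\varepsilon'$, with probability $1-\delta'$, in $\mathrm{poly}(U,1/\varepsilon',\log(1/\delta'))$ steps.

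With probability at least $1-\delta/6$, we thus reach a value of at most $5B^2\varepsilon_0$ for every pair. Each resulting separator errs with probability at most $6B^2\varepsilon_0$ on each of its two classes. Let $\hat h$ output the class that wins all its pairwise comparisons, and $0$ if there is none. Its error on every class is at most $6B^3\varepsilon_0\le\varepsilon$. This proves Theorem 1. ∎

## B Proof for Theorem 2

We may assume $\varepsilon\le\alpha\gamma/8$. Allow failure probability $\delta/(2(t+1)^2)$ in round $t$; these sum to less than $\delta$. We argue by induction on $t$.

We use one consequence of (7) throughout. If a classifier has error at most $\varepsilon$ on every class, then the law of each predicted class is within $\varepsilon/\alpha\le\gamma/8$ of the corresponding true class.

*Round 0.* Apply Theorem 1. Name each output class by the most frequent nonzero value of the given classifier on a fresh sample from that class. The correct name leads every other name by at least $3\gamma/4$ in probability, so $\mathrm{poly}(B)\log(2/\delta)$ samples suffice.

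*Recovering the classes in round $t\ge1$.* For every surviving class $l$,
$$P_{t,l}\big(h_{t-1}=\nu_{t-1}(l)\big)\ \ge\ 1-\varepsilon-\big(\tfrac12-\gamma\big)\ \ge\ \tfrac12+\tfrac78\gamma .$$
Replace the names of the vanished classes by $0$. The resulting classifier is $\gamma$-reliable for the survivors, and at most $r$ other classes are active.

The learner does not know which classes vanished. In step 2 of Algorithm 2, it therefore runs Algorithm 1 for each of the at most $(B+1)^r$ possible sets of vanished names, and uses all proposed tests.

Lemma 1 holds for arbitrary tests. Lemmas 6 and 7 need only one lucky run with the correct set. So the proof of Theorem 1 yields a classifier $\hat h$ with error at most $\varepsilon$ on every active class, up to renaming.

*Naming the classes.* Let $\mu_t$ be the law of $x$ in round $t$. In each round, the learner stores $\mathrm{poly}(B)\log((t+2)/\delta)$ otherwise unused instances for the next round. From the stored instances and a fresh sample, it computes the empirical versions of
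$$a_{jc}=\mu_{t-1}(\hat h=c\mid h_{t-1}=j),\qquad b_{jc}=\mu_t(h_{t-1}=j\mid\hat h=c),$$
each to within $\gamma/2$. It links the old name $j$ to the output class $c$ if both empirical values exceed $1/2$.

Each $j$ and each $c$ has at most one link, because empirical conditional frequencies sum to at most one. If $j$ and $c$ correspond to the same surviving class, then
$$\min(a_{jc},b_{jc})\ \ge\ 1-\varepsilon-\big(\tfrac12-\gamma\big)-\tfrac18\gamma\ \ge\ \tfrac12+\tfrac34\gamma ,$$
so they are linked. Linked classes inherit their names, and the others receive new names. This defines $h_t$ and $\nu_t$, and every survivor keeps its name.

Only the stored instances, the names and the $O(B^2)$ linear separators of $h_t$ pass to the next round. In particular, evaluating $h_t$ does not require $h_{t-1}$. The cost of a round is therefore as stated. ∎

## C Proof for Theorem 3

In each case we construct two sequences with identically distributed observations, in which the two classes end up exchanged. No classifier has error below $1/2$ on both classes in both sequences. Hence every learner fails with probability at least $1/2$ on one of them.

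*(a)* Let $\mu$ be uniform on orthonormal vectors $b_1,\dots,b_4$. In round $0$, class 1 is uniform on $\{b_1,b_2\}$, class 2 is uniform on $\{b_3,b_4\}$, and the tag indicates the class.

In round $1$, the tag is $(1,0)$ on $\{b_1,b_3\}$ and $(0,1)$ on $\{b_2,b_4\}$. Class 1 is uniform on $\{b_1,b_3\}$ in the first sequence and on $\{b_2,b_4\}$ in the second. Class 2 is uniform on the complement.

In both sequences, $V$ is a permutation matrix, $\alpha=\rho=1/2$, and each class moves by exactly $1/2$.

*(b)* Let $T=\lceil1/\Delta\rceil$. In every round, let $\mu$ be uniform on $2T$ orthonormal vectors and let the tag be constant. Each class is uniform on $T$ of the vectors, so (A2) holds with $\rho=1/\sqrt{2T}$.

In the first sequence nothing moves. In the second, the classes exchange one new pair of points in each round, which is a drift of $1/T\le\Delta$. After $T$ rounds the classes have been exchanged completely. ∎
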